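\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{A Short Proof of the Slow Convergence of Tensor Power Iteration\\ on Random Overcomplete Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Power iteration is a basic method for finding the components of a low-rank tensor. For a fourth order tensor with $k$ Gaussian components in dimension $d$, where $d^{3/2}\ll k\ll d^2$, Wu and Zhou proved that the randomly initialized method finds no component in $o(k^{2/3}d^{-1}(\log k)^{-1/3})$ steps. Their argument follows the iterates one at a time by Gaussian conditioning.

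We give a short proof that uses symmetry instead. Once the cubic nonlinearity is truncated, the overlap of an iterate with a component is an odd Lipschitz function of the starting point, so it is small by concentration on the sphere. The proof also gives a stronger theorem: the lower bound rises to order $\sqrt{k/d}\,(\log k)^{-3/2}$, and it holds for $k\asymp d^c$ with any $c>1$.
\end{abstract}

\section{Introduction}

To decompose a tensor is to write it as a sum of few rank-one terms. For tensors of order three or more these terms are often identifiable, which allows one to read off the parameters of a latent variable model from its moments \cite{AGHKT14}. The problem is called \emph{overcomplete} when there are more terms than dimensions. A standard average-case instance is
\[
\bT=\sum_{i=1}^k a_i^{\otimes 4},\qquad a_1,\dots,a_k\ \text{i.i.d.}\ \normal(0,I_d/d),\qquad k\gg d.
\]

Tensor power iteration searches for a component $a_i$ by repeatedly contracting $\bT$ with three copies of the current vector and rescaling. It starts from a point $x_0$ of norm $\sqrt d$, independent of the $a_i$, and sets
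\begin{equation}\label{eq:PI}
x_{t+1}=\sqrt d\cdot\frac{\sum_{i=1}^k\ip{a_i}{x_t}^3a_i}{\big\|\sum_{i=1}^k\ip{a_i}{x_t}^3a_i\big\|},\qquad t\ge 0.
\end{equation}
Almost surely the $a_i$ span $\R^d$. The numerator then has positive inner product with $x_t$, so the iteration is well defined. To find a component, the method must make one of the overlaps $|\ip{x_t}{a_i}|$ of order $\sqrt d$. We ask how long this takes.

\subsection{Main results}

We show that for polynomially many steps, the largest overlap is of no greater order than at a random point.

\begin{thm}[Slow convergence, informal, see Theorem~\ref{thm:main}]
Let $k\asymp d^c$ for a fixed $c>1$. With high probability, all overlaps $\ip{x_t}{a_i}$ remain $O(\sqrt{\log d})$ for a number of steps of order $d^{(c-1)/2}(\log d)^{-3/2}$.
\end{thm}

\noindent{\bf Related work.}
Anandkumar, Ge and Janzamin \cite{AGJ17} proved fast convergence on overcomplete third order tensors from a start that is already correlated with a component. The closest work to ours is that of Wu and Zhou \cite{WZ23}, who discovered that convergence from a random start is slow. Their main theorem covers $d^{3/2}\ll k\ll d^2$, with exponent $2c/3-1$ in place of $(c-1)/2$. We recover it in full as Corollary~\ref{cor:WZ}. Their proof uses a Gaussian conditioning lemma to expand each iterate along the orthogonalized history of the algorithm. It then bounds the resulting terms in six further lemmas and solves a nonlinear recurrence. The same authors later applied conditioning to tensor PCA \cite{WZ24}. We know of no other proof of their lower bound. Their second result, an expansion of the objective function over finitely many steps, is not treated here.

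\medskip
\noindent{\bf Proof technique.}
We freeze the tensor and use the randomness of the starting point. The only fact needed about the tensor is a single Lipschitz estimate, Lemma~\ref{lem:lip}, in which neither the iterates nor time appear. Its proof is the standard net argument for uniform convergence of empirical Hessians, as in Mei, Bai and Montanari \cite[Theorem~1]{MBM18}, and we include it in full. Beyond that, we quote only Bernstein's inequality, L\'evy's inequality and the size of a net.

Two other ideas have precedents. Showing that an iteration stays nearly orthogonal to all the data vectors, where it is well behaved, is the strategy of Ma, Wang, Chi and Chen \cite{MWCC20}, who carry it out by leave-one-out arguments. Combining the Lipschitz continuity of an algorithm with concentration of measure is familiar from hardness results for spin glasses, such as \cite{HS22}, where the continuity is in the disorder. Here the continuity is in the initialization, and a sign symmetry identifies the mean.

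\medskip
\noindent{\bf Organization.}
Section~\ref{sec:prelim} sets up the truncation. Section~\ref{sec:proof} states and proves the theorem, and Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{app:lip} proves Lemma~\ref{lem:lip}, and Appendix~\ref{app:support} states the three quoted facts.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean norm, and $\Ball$ and $\Sph$ for the closed unit ball and the unit sphere of $\R^d$. All Lipschitz constants refer to Euclidean distance. The letter $\xi$ denotes a $\normal(0,1)$ variable, and $[k]=\{1,\dots,k\}$. Limits are taken as $d\to\infty$ with $k=k(d)$. The relation $a\ll b$ means $a/b\to0$, and ``with high probability'' means with probability $1-o(1)$. We fix a numerical constant $c_0>0$ for which Lemmas~\ref{lem:bernstein} and~\ref{lem:levy} both hold.

\subsection{Tensor power iteration}\label{sec:rescale}

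Put $g_i=\sqrt d\,a_i\sim\normal(0,I_d)$ and $u_t=x_t/\sqrt d\in\Sph$. Then $\ip{x_t}{a_i}=\ip{g_i}{u_t}$, and $u_{t+1}$ is the unit vector in the direction of
\begin{equation}\label{eq:update}
\frac1k\sum_{i=1}^k\ip{g_i}{u_t}^3g_i .
\end{equation}

We may assume that \emph{$u_0$ is uniform on $\Sph$ and independent of the $g_i$}. Indeed, apply one independent Haar orthogonal matrix $O$ to $u_0$ and to every $g_i$. The iterates become $Ou_t$, so all inner products and distances are unchanged. The vector $Ou_0$ is uniform, and conditionally on $(O,u_0)$ the vectors $Og_i$ are still i.i.d.\ $\normal(0,I_d)$.

\subsection{Intuition behind slow convergence}

At a fixed unit vector $u$, the average in \eqref{eq:update} has mean $3u$, so one step barely moves $u$. This is the starting observation of \cite{WZ23}. Suppose that the update were also $(1+\delta)$-Lipschitz. For $1/\delta$ steps, $u_t$ would then be an $O(1)$-Lipschitz function of $u_0$. Replacing $u_0$ by $-u_0$ changes the sign of $u_t$, so each overlap would concentrate around zero.

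The obstacle is that near the direction of $g_i$, the $i$-th term of \eqref{eq:update} alone has size about $d^2/k$. We therefore truncate the cube and run the argument for the truncated iteration. Its conclusion shows that the truncation is never used.

\subsection{Truncation}

From now on, assume that
\begin{equation}\label{eq:regime}
d(\log k)^3\ll k\qquad\text{and}\qquad \log k\ll d.
\end{equation}
Define
\begin{equation}\label{eq:params}
L=\sqrt{\frac{108\log k}{c_0}},\qquad \delta=27L^2\sqrt{\frac{d\log k}{c_0k}},
\end{equation}
so that $L\to\infty$ and $\delta\to0$. Let $\phi(y)=\int_0^y3\min\{r^2,L^2\}\,\mathrm{d}r$. This function is odd and continuously differentiable, and it equals $y^3$ for $|y|\le L$. For $u\in\R^d$, set
\[
F(u)=\frac1k\sum_{i=1}^k\phi(\ip{g_i}{u})\,g_i,\qquad R(u)=F(u)-\E F(u).
\]
If $u\in\Sph$, the part of $g_i$ orthogonal to $u$ is centered and independent of $\ip{g_i}{u}$. Hence
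\begin{equation}\label{eq:split}
F(u)=\mu u+R(u)\quad\text{for all }u\in\Sph,\qquad\text{where }\mu=\E[\xi\phi(\xi)].
\end{equation}
By dominated convergence, $\mu\to\E\xi^4=3$. The following lemma, proved in Appendix~\ref{app:lip}, controls the remainder.

\begin{lem}[Uniform concentration]\label{lem:lip}
With high probability, $\max_{i\in[k]}\|g_i\|\le2\sqrt d$ and $R$ is $\delta$-Lipschitz on $\Ball$.
\end{lem}

\section{Proof of the lower bound}\label{sec:proof}

\begin{thm}\label{thm:main}
There are numerical constants $c_1,C_1>0$ with the following property. Assume \eqref{eq:regime}, let $x_0$ have norm $\sqrt d$ and be independent of the $a_i$, and put $T_*=c_1\sqrt{k/d}\,(\log k)^{-3/2}$. Then with high probability, the iterates \eqref{eq:PI} satisfy
\[
\max_{i\in[k]}|\ip{x_t}{a_i}|\le C_1\sqrt{\log k}
\qquad\text{and}\qquad
\frac{\|x_t-x_0\|}{\sqrt d}\le\frac{t}{T_*}
\qquad\text{for all }0\le t\le T_*.
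\]
\end{thm}

The theorem of Wu and Zhou follows by comparing exponents. (They denote the normalized iterate by $\widetilde x_t$.)

\begin{cor}[{\cite[Theorem~3.1]{WZ23}}]\label{cor:WZ}
Let $d^{3/2}\ll k\ll d^2$ and $T\ll(\log k)^{-1/3}k^{2/3}/d$, and fix $\varepsilon>0$. With high probability,
\[
\frac1{\sqrt d}\max_{i\in[k]}|\ip{x_t}{a_i}|\le\varepsilon\qquad\text{for all }0\le t\le T.
\]
\end{cor}

\begin{proof}
Here $\log k\asymp\log d$, so \eqref{eq:regime} holds and $\sqrt{\log k}\ll\sqrt d$. Since $k\le d^2$ for large $d$, we have $T\ll k^{2/3}/d\le d^{-1/6}\sqrt{k/d}\ll T_*$.
\end{proof}

\begin{rem}\label{rem:even}
For the tensor $\sum_ia_i^{\otimes2m}$ with $m\ge2$ fixed, the cube in \eqref{eq:PI} becomes the power $2m-1$. Theorem~\ref{thm:main} then holds when $d(\log k)^{2m-1}\ll k$ and $\log k\ll d$, with $T_*=c_m\sqrt{k/d}\,(\log k)^{-(2m-1)/2}$. The changes to the proof are listed at the end of Appendix~\ref{app:lip}. This includes the extension stated in \cite[Remark~3.1]{WZ23}, because $k^{m/(2m-1)}/d\le d^{-1/6}\sqrt{k/d}$ for $k\le d^m$.
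\end{rem}

\begin{rem}
Projected gradient ascent with a deterministic step size $\gamma=\gamma(k,d)>0$ adds $u_t/\gamma$ to \eqref{eq:update} before normalizing. Adding $u/\gamma$ to $F(u)$ leaves $R$ unchanged and increases $\mu$. The proof below uses only a lower bound on $\mu$, so Theorem~\ref{thm:main} holds for this algorithm too.
\end{rem}

\subsection{Proof of Theorem~\ref{thm:main}}

Choose $c_1$ and $C_1$ so that $T_*=1/\delta$ and $C_1\sqrt{\log k}=L$. Take $d$ large enough that $\mu-\delta\ge2$ and $1+T_*\le k$. Condition on vectors $g_1,\dots,g_k$ for which the conclusion of Lemma~\ref{lem:lip} holds. By Section~\ref{sec:rescale}, the point $u_0$ is still uniform on $\Sph$.

\medskip
\noindent{\bf Step 1. The truncated update is $(1+\delta)$-Lipschitz.}
Since $R(0)=0$, we have $\|R\|\le\delta$ on $\Sph$. By \eqref{eq:split}, on $\Sph$ the map $F$ has norm at least $\mu-\delta$ and is $(\mu+\delta)$-Lipschitz. Define $\Phi:\Sph\to\Sph$ by $\Phi(u)=F(u)/\|F(u)\|$. The identity
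\[
\|x-y\|^2=(\|x\|-\|y\|)^2+\|x\|\,\|y\|\,\Big\|\frac{x}{\|x\|}-\frac{y}{\|y\|}\Big\|^2
\]
shows that $x\mapsto x/\|x\|$ is $(\mu-\delta)^{-1}$-Lipschitz on $\{\|x\|\ge\mu-\delta\}$. Applying this to the pairs $(F(u),F(v))$ and $(F(u),\mu u)$ gives, for all $u,v\in\Sph$,
\begin{equation}\label{eq:Phi}
\|\Phi(u)-\Phi(v)\|\le\frac{\mu+\delta}{\mu-\delta}\|u-v\|\le(1+\delta)\|u-v\|,
\qquad \|\Phi(u)-u\|\le\delta.
\end{equation}

\medskip
\noindent{\bf Step 2. The truncated overlaps are small.}
Let $\Phi^t$ be the $t$-fold composition of $\Phi$. For $i\in[k]$ and $0\le t\le 1/\delta$, consider
\[
f_{i,t}(u)=\ip{g_i}{\Phi^t(u)},\qquad u\in\Sph.
\]
By \eqref{eq:Phi}, its Lipschitz constant is at most $2\sqrt d\,(1+\delta)^t\le 2e\sqrt d\le6\sqrt d$. It is odd because $\phi$ is odd, so $f_{i,t}(u_0)$ has mean zero. L\'evy's inequality (Lemma~\ref{lem:levy}) gives
\[
\P_{u_0}\big(|f_{i,t}(u_0)|>L\big)\le2\exp(-c_0L^2/36)=2k^{-3}.
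\]
There are at most $k^2$ pairs $(i,t)$. So with probability at least $1-2/k$,
\begin{equation}\label{eq:small}
|\ip{g_i}{\Phi^t(u_0)}|\le L\qquad\text{for all }i\in[k]\text{ and }0\le t\le T_*.
\end{equation}

\medskip
\noindent{\bf Step 3. The truncation is never used.}
Assume \eqref{eq:small}. If $u_t=\Phi^t(u_0)$ and $t\le T_*$, then $\phi(\ip{g_i}{u_t})=\ip{g_i}{u_t}^3$ for every $i$. Thus $F(u_t)$ equals \eqref{eq:update}, and $u_{t+1}=\Phi(u_t)$. By induction, $u_t=\Phi^t(u_0)$ for all $t\le T_*$. Now \eqref{eq:small} is the first claim of the theorem, and the last inequality in \eqref{eq:Phi} gives the second, $\|u_t-u_0\|\le t\delta$. \qed

\section{Conclusion}\label{sec:conclusion}

A randomly initialized iteration cannot choose between $a_i$ and $-a_i$ until it has become sensitive to its starting point. For an overcomplete tensor of even order, this takes at least $\sqrt{k/d}$ steps, up to logarithmic factors. We do not claim that this time scale is sharp, and the proof does not decide whether a component is found later. It also leaves open tensors of odd order, for which the update is not an odd map and the coefficient $\mu$ in \eqref{eq:split} vanishes.

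\appendix

\section{Uniform concentration: Proof of Lemma~\ref{lem:lip}}\label{app:lip}

Recall that $\E e^{\lambda\xi^2}=(1-2\lambda)^{-1/2}$ for $\lambda<1/2$. Markov's inequality with $\lambda=1/4$ gives $\P(\|g_i\|^2>4d)\le2^{d/2}e^{-d}\le e^{-d/2}$. Thus $\max_i\|g_i\|\le2\sqrt d$ except with probability at most $ke^{-d/2}=o(1)$.

Since $\phi'$ is bounded and continuous, we may differentiate $\E F$ under the expectation. The Jacobian of $R$ at $u$ is then the symmetric matrix whose quadratic form in $v$ is
\[
Q(u,v)=\frac1k\sum_{i=1}^k\big(q_i(u,v)-\E q_i(u,v)\big),\qquad
q_i(u,v)=3\min\{\ip{g_i}{u}^2,L^2\}\,\ip{g_i}{v}^2.
\]
As $\Ball$ is convex, it suffices to show that $|Q|\le\delta$ on $\Ball\times\Ball$. Put $s=\sqrt{9d\log k/(c_0k)}$, so that $s\to0$ and $\delta=9L^2s$.

\medskip
\noindent{\bf Bounding $Q$ on a net.}
By Lemma~\ref{lem:net}, $\Ball$ has a $k^{-3}$-net $\cN$ with $|\cN|\le(3k^3)^d\le k^{4d}$. For fixed $u,v\in\Ball$ we have $0\le q_i\le3L^2\ip{g_i}{v}^2$, so $\E e^{q_i/(8L^2)}\le\E e^{3\xi^2/8}=2$. Bernstein's inequality (Lemma~\ref{lem:bernstein}) and a union bound give
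\[
\P\Big(\max_{\cN\times\cN}|Q|>8L^2s\Big)\le 2k^{8d}e^{-c_0ks^2}=2k^{-d}.
\]

\medskip
\noindent{\bf Bounding $Q$ off the net.}
On $\Ball$, each of the functions $\min\{\ip{g_i}{\cdot}^2,L^2\}$ and $\ip{g_i}{\cdot}^2$ is bounded by $\|g_i\|^2$ and is $2\|g_i\|^2$-Lipschitz. So $q_i$ is $6\|g_i\|^4$-Lipschitz in each argument. On the event $\max_i\|g_i\|\le2\sqrt d$, the bounds $\|g_i\|^4\le16d^2$ and $\E\|g_i\|^4\le3d^2$ show that $Q$ is $114d^2$-Lipschitz in each argument. Moving $u$ and $v$ to their nearest points in $\cN$ therefore changes $Q$ by at most $228d^2k^{-3}\le228/k\le L^2s$ for large $d$. Hence, with high probability, $|Q|\le9L^2s=\delta$ on $\Ball\times\Ball$. \qed

\medskip
\noindent{\bf Changes for Remark~\ref{rem:even}.}
Keep the same $L$ and take $\phi'(y)=(2m-1)\min\{y^2,L^2\}^{m-1}$ with $\phi(0)=0$, so that $\mu\to\E\xi^{2m}\ge3$. The variables $q_i=\phi'(\ip{g_i}{u})\ip{g_i}{v}^2$ satisfy the hypothesis of Lemma~\ref{lem:bernstein} with $K=\frac83(2m-1)L^{2m-2}$. They are $O_m(\|g_i\|^{2m})$-Lipschitz in each argument. Use a $k^{-m-1}$-net of size at most $k^{(m+2)d}$, and take $s=\sqrt{(2m+5)d\log k/(c_0k)}$. The union bound is again $2k^{-d}$, and the error off the net is $O_m(1/k)$. So Lemma~\ref{lem:lip} holds with $\delta=2Ks$, and Steps 1--3 apply with the cube replaced by the power $2m-1$.

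\section{Supporting lemmas}\label{app:support}

In the first two statements, $c_0>0$ is a sufficiently small numerical constant.

\begin{lem}[{Bernstein's inequality, \cite[Corollary~2.8.3]{Ver18} after centering}]\label{lem:bernstein}
Let $X_1,\dots,X_k$ be i.i.d.\ with $\E e^{|X_1|/K}\le2$, where $K>0$. For $0\le s\le1$,
\[
\P\Big(\Big|\frac1k\sum_{i=1}^k(X_i-\E X_i)\Big|>Ks\Big)\le2e^{-c_0ks^2}.
\]
\end{lem}

\begin{lem}[{L\'evy's inequality, \cite[Theorem~5.1.4]{Ver18} after rescaling}]\label{lem:levy}
Let $u$ be uniform on $\Sph$, and let $f:\Sph\to\R$ be $\Lambda$-Lipschitz. For $r\ge0$,
\[
\P\big(|f(u)-\E f(u)|>r\big)\le2e^{-c_0dr^2/\Lambda^2}.
\]
\end{lem}

\begin{lem}[{Size of a net, \cite[Corollary~4.2.13]{Ver18}}]\label{lem:net}
For $0<\eta\le1$, there is a set $\cN\subseteq\Ball$ of at most $(3/\eta)^d$ points such that every point of $\Ball$ is within distance $\eta$ of $\cN$.
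\end{lem}

\end{document}
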